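# Reactive Features Make Topic-Aware Cascading Bandits Hard, Even with a Fixed Encoder

Claude

*Autonomous unpublished manuscript*

## Abstract

Choi, Hwang and Oh proved a regret bound with leading term $\widetilde{\mathcal O}(\bar p^{(K-1)/2}d\sqrt T)$ for topic-aware cascading bandits. Here $d$ is the dimension, $K$ is the cascade length, and $\bar p$ bounds the no-click probability of an item. Their history encoder is fixed and known, so with few topics and simple items one might hope to replace $d$ by about $\sqrt{dK}$. We show that this fails when item features may depend on the parameter and on past clicks, a setting that their proof covers. Our instance has at most $d^{4/3}+K$ items, and each item feature carries one bit. Let $p$ be its baseline no-click probability and $\sigma^2=p^K(1-p^K)$. For $K\ge2$, large $d$ and $T\ge K^4d^6/\sigma^2$, every algorithm has worst-case regret
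$$\Omega\Big(\sigma\,d^{2/3}\min\{K,d\}^{1/3}\sqrt{T/\log d}\Big).$$
In the same setting, if at most $F$ distinct state-action features can occur and $d\le F\lesssim d^{4/3}/\log^{1/3}d$, the minimax regret is $\widetilde\Theta(\sigma\sqrt{FT})$. Ignoring the linear structure is then optimal up to logarithms. The construction also gives an $\widetilde\Omega(d^{2/3}\sqrt T)$ bound, for $T\ge d^3$, for linear bandits on a known set of at most $d^{4/3}$ actions where only availability is adaptive.

## 1 Introduction

In the topic-aware contextual cascading bandit (TopicCB) of Choi, Hwang and Oh [4], a user scans $K$ items from distinct topics and stops at the first click. An item with feature $x$, shown after the ordered topic history $s$, has click logit $\phi(s)^\top\Theta_\star x$. Their algorithm runs an optimistic Bellman backup over all histories, and its leading regret term is $\widetilde{\mathcal O}(\bar p^{(K-1)/2}d\sqrt T)$. Their lower bound is also linear in $d$. However, it has a no-click factor of exponent $K-1$, and it needs $K\ge d_h-1$, where $d_h$ is the dimension of $\phi$. It does not cover short cascades with rich history features, although short cascades are the case in which the backup is affordable.

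This case has a special structure. Item features may change between rounds, but the encoder $\phi$ cannot. If item features take two values, all state-action features $x\otimes\phi(s)$ lie in a known *catalog* of log-size $\mathcal O(K\log|\mathcal Z|)$, where $\mathcal Z$ is the topic set. For a linear bandit on a fixed finite set, a factor $\sqrt d$ in the regret can be replaced by the square root of the log-size. Adaptively chosen actions can prevent this improvement [11], but the known construction draws new Gaussian directions during play, which a fixed encoder does not allow. This leads to our question: *can an environment that only toggles one bit per item still force a polynomial loss in the dimension?*

We show that it can. Throughout, features are *reactive*: they may depend on the parameter and on earlier rounds. Our lower bounds need the dimension to exceed a large universal constant and the horizon to exceed an explicit threshold.

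- We prove the lower bound $\Omega(\sigma d^{2/3}\min\{K,d\}^{1/3}\sqrt{T/\log d})$ with at most $d^{4/3}+K$ topics and one-bit item features (Theorem 1 and Corollary 1). For reactive features, the exponent $(K-1)/2$ in [4] is therefore optimal. For $K\le d$, its factor $d$ can be improved by at most $(d/K)^{1/3}$, up to logarithms.
- We determine the minimax regret, up to logarithms, for catalog sizes $F$ between $d$ and about $d^{4/3}$ (Theorem 2 and Corollary 2). It equals the regret of learning $F$ unrelated click probabilities.
- For linear bandits on a known catalog of polynomial size, we separate adaptive from oblivious availability by a factor $\widetilde\Omega(d^{1/6})$ (Theorem 3).

The main new ingredient is selection bias. The environment chooses which actions to offer so that the learner's remaining uncertainty cancels the information that these actions would give about each other.

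### 1.1 Related Work

**Cascading bandits.** Cascading bandits go back to Kveton et al. [14]. Vial et al. [18] showed that variance-aware confidence intervals give near-optimal rates for unstructured items, and our Theorem 2 uses such intervals. For history-independent clicks, Choi, Lee and Oh [5] obtained bounds that decay with $K$. The order-sensitive model and its upper bound are from [4].

**Small action sets.** With oblivious menus of size $A$, linear bandits admit regret $\widetilde{\mathcal O}(\sqrt{dT\log A})$ [1, 6, 17]. Bae and Lee [3] give a logistic version. Jang et al. [10] exploit the small metric entropy of rank-one actions in a similar way. Actions whose availability varies are known as sleeping arms [13].

**Adaptive features.** Khamaru et al. [12] showed that adaptive covariates make a single linear functional harder to estimate, by a dimension-dependent factor. Foster and Rakhlin [9] asked about the price of adaptivity for regret.

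The closest work is by Jin [11]. For adaptive menus of size $A\ge d$, he shows that the minimax regret is $\sqrt{dT}\min\{\sqrt d,(d\log A)^{1/4}\}$ up to logarithms. His environment generates new Gaussian actions in each epoch and correlates a hidden one with the estimation error. Ours can only choose subsets of a set announced in advance. We follow his organization of the proof: epochs with hidden labels, a Gaussian posterior maintained by disclosures, a trace budget, and a product over groups. The catalog and the selection mechanism are different.

**Nearly orthogonal features.** Such features give lower bounds for *misspecified* linear models [8, 16], where the misspecification erases the small inner products between arms. We obtain this erasure in a correctly specified model. Our vectors are DeVore's polynomial graphs [7].

## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\mu(u)=1/(1+e^{-u})$. The standard normal distribution function is $\Phi$. For a reference logit $b\in\mathbb R$, put
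$$q=\mu(b),\qquad p=1-q,\qquad \sigma^2=p^K(1-p^K).$$
The symbol $c$ denotes positive universal constants, and $C_1=10^9$. Constants are not optimized.

**Problem setting.** We use the model of [4]. Each item has a topic in $\mathcal Z$. A known encoder $\phi$ maps ordered topic histories to $\mathbb R^{d_h}$. In round $t$, the learner sees item features $x_{t,i}\in\mathbb R^{d_a}$ and chooses a cascade $C_t=(i_1,\dots,i_K)$ with distinct topics. Position $k$ has an independent Bernoulli outcome with mean
$$p_{t,k}(C_t)=\mu\big(\phi(s_k)^\top\Theta_\star x_{t,i_k}\big),$$
where $s_k$ lists the first $k-1$ topics. Outcomes are observed up to the first click. With $f_t(C)=1-\prod_k(1-p_{t,k}(C))$, the regret is
$$\mathrm{Regret}_T=\mathbb E\sum_{t=1}^T\Big\{\max_Cf_t(C)-f_t(C_t)\Big\}.$$
We set $d=d_hd_a$.

**Assumption 1** (Boundedness, as in [4])**.** *$\|x_{t,i}\|_2\le1$, $\|\phi(s)\|_2\le1$ and $\|\Theta_\star\|_{\mathrm F}\le S$.*

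**Definition 1** (Reactive features)**.** *A reactive rule chooses the features of round $t$ using $\Theta_\star$, earlier cascades and clicks, and private randomness. It is one-bit if every feature is $(1,0)/\sqrt2$ or $(1,1)/\sqrt2$. It has $M$ epochs if the features are constant on each of $M$ predetermined intervals that partition $[T]$. A catalog is a known set containing every vector $x_{t,i}\otimes\phi(s)$ that can occur.*

**Remark 1.** The paper [4] does not specify how features are generated. Its upper-bound proof uses only that they are known before the outcomes of the round. It therefore covers reactive rules, with its problem-dependent constants read as almost sure bounds. Definition 1 follows the convention of [11]. We make no claim about fixed or oblivious features.

## 3 Main Results

### 3.1 Regret Lower Bound

**Theorem 1** (Local lower bound with a fixed encoder)**.** *Let $K\ge2$, $b\in\mathbb R$, $d_a=2$ and $d=2d_h$. Let $L,M\ge1$ be integers with $L\le K/2$ and*
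$$C_1LM^3\log d\le d.\tag{1}$$
*There are a set of at most $Md+K$ topics with one item each, an encoder $\phi$, and a matrix $\Theta_0$, all independent of $T$, with the following property. For every $T\ge K^4d^6/\sigma^2$ and every algorithm, some $\Theta_\star$ with $\|\Theta_\star-\Theta_0\|_{\mathrm F}\le\sqrt{d^3/(\sigma^2T)}$ and some one-bit reactive rule with $M$ epochs give*
$$\mathrm{Regret}_T\ge c\,\sigma\sqrt{LMdT}.$$
*The instance satisfies Assumption 1 with $S=2|b|+2$ and has a catalog of size at most $(Md)^L$. All its logits are within $1/K$ of $b$, and $f_t(C)(1-f_t(C))\le6\sigma^2$ for all $t$ and $C$.*

**Corollary 1.** *Let $K\ge2$, $b\in\mathbb R$, $d=2d_h\ge C_1\log d$ and $T\ge K^4d^6/\sigma^2$. With at most $d^{4/3}+K$ topics and one-bit reactive features, every algorithm has worst-case regret at least*
$$c\,\sqrt{p^K(1-p^K)}\;d^{2/3}\min\{K,d\}^{1/3}\sqrt{T/\log d}.$$

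*Proof.* Take $L=\min\{\lfloor K/2\rfloor,\lfloor d/(C_1\log d)\rfloor\}$ and $M=\lfloor(d/(C_1L\log d))^{1/3}\rfloor$. Then $\sqrt{LMd}\ge c\,d^{2/3}L^{1/3}/\log^{1/6}d$ and $L\ge c\min\{K,d\}/\log d$. □

**Discussion of Theorem 1.** On this instance $\bar p\le pe^{1/K}$, so the leading term in [4] is $\widetilde{\mathcal O}(p^{(K-1)/2}d\sqrt T)$. For fixed $b$, the two bounds have the same exponential rate in $K$.

Polynomial factors are best compared at click probability $q=1/K$. There $\sigma$ is of order one, $S=\mathcal O(\log K)$, and a polynomial horizon suffices. The bounds then differ by $(d/K)^{1/3}$ for $K\le d$ and match for $K\ge d$, up to logarithms.

The lower bound in [4] uses fixed features and requires $K\ge d_h-1$. It is at most of order $p^{K-1}\sqrt{pq}\,d\sqrt T$. Since
$$\frac{\sigma^2}{p^{2K-1}q}=\sum_{i=0}^{K-1}p^{-i},$$
our bound for reactive features and $d_a=2$ exceeds it in that range by a factor of at least $c\max\{\sqrt K,p^{-(K-1)/2}\}/\sqrt{\log d}$.

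### 3.2 Tightness for Small Catalogs

**Theorem 2** (Upper bound without linear structure)**.** *Suppose that the features are reactive, that there is a catalog of size at most $F$, and that $f_t(C)(1-f_t(C))\le\bar\sigma^2$ for all $t$ and $C$. Let $\iota=\log(2FKT^2)$. An algorithm that treats distinct catalog vectors as unrelated achieves*
$$\mathrm{Regret}_T\le12\,\iota\,\bar\sigma\sqrt{FT}+24F\iota^2+2KF+1.$$

**Corollary 2** (Minimax regret)**.** *Let $K\ge2$, $d_a=2$, $d\le F\le d^{4/3}/(C_1\log d)^{1/3}$ and $T\ge K^4d^6/\sigma^2$. Consider the $d$-dimensional instances that satisfy Assumption 1 with $S=2|b|+2$ and the hypotheses of Theorem 2 with $\bar\sigma^2=6\sigma^2$. Their minimax regret is $\Omega(\sigma\sqrt{FT})$ and $\mathcal O(\iota^2\sigma\sqrt{FT})$.*

*Proof.* Apply Theorem 1 with $L=1$ and $M=\lfloor F/d\rfloor$. In Theorem 2, use $KF\le\sigma\sqrt{FT}$. □

**Discussion of Theorem 2.** The proof uses standard tools, and its role is to show that Theorem 1 is tight for $L=1$. Nearly $d^{4/3}$ click probabilities can be determined by $d$ parameters, yet this knowledge improves the worst-case regret by at most logarithmic factors.

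### 3.3 Linear Bandits with a Fixed Catalog

In a *sleeping linear bandit*, a finite set $\mathcal A$ is known in advance. In each round the environment offers a nonempty subset, which may depend on $\theta$ and the past. The learner picks $A_t$ from it and observes $\langle A_t,\theta\rangle$ plus independent $\mathcal N(0,1)$ noise. Regret is measured against the best offered action.

**Theorem 3.** *Let $d\ge2$, let $L,M\ge1$ be integers satisfying (1), and let $T\ge d^3$. There is a set of at most $(Md)^L$ vectors in the unit ball of $\mathbb R^d$ on which every learner has expected regret at least $c\sqrt{LMdT}$, for some $\|\theta\|_2\le1$ and some availability rule with $M$ epochs.*

**Discussion of Theorem 3.** Taking $L=1$ and the largest $M$ gives regret $\Omega(d^{2/3}\sqrt T/\log^{1/6}d)$ on at most $d^{4/3}$ actions. With oblivious availability, the same set admits regret $\widetilde{\mathcal O}(\sqrt{dT})$ [6].

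The theorem is tight up to logarithms for every admissible pair $(L,M)$. Phased elimination has regret $\mathcal O(\sqrt{dn\log(An)})$ over $n$ rounds on a fixed set of $A$ actions [15, Theorem 22.1]. Restarting it in each epoch gives $\mathcal O(\sqrt{LMdT\log(dT)})$. So discarding all data whenever availability changes is nearly minimax optimal in this range.

### 3.4 Regret Analysis

We outline the three steps for $L=1$. Appendices A–C contain the proofs.

First, each epoch contains an $m$-armed bandit with $m\asymp d$ and one good arm of advantage $\Delta$. Using $m$ new coordinates per epoch would allow only a constant number of epochs. We use $r^2=m/M$ new coordinates and pack $m$ nearly orthogonal vectors into them. The good arm then shifts the other arms by $\mathcal O(\Delta/r)$ each. Together, these shifts would reveal it.

Second, arm $i$ also reads a nuisance coordinate $g_i$, which is shared across epochs. The environment splits off a small Gaussian component of the posterior uncertainty in $g_i$. It offers arm $i$ with a probability that depends on this component, chosen so that the component cancels the shift in distribution. Each epoch uses up variance of order $\Delta^2/r^2$ per coordinate, and about $m/T\asymp\Delta^2/M$ is available. This permits $M\approx r$ epochs, so that $d\approx M^3$.

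Third, the first topics of a cascade encode an action, and only the last positions depend on its value. Reaching those positions scales the information per round by about $p^K$. The effect on the reward carries the same factor. The affordable gap grows as $p^{-K/2}$, so the regret scales as $p^{K/2}$.

## 4 Conclusion

A fixed, known history encoder does not protect a learner from reactive item features. One bit per item forces regret $\widetilde\Omega(\sigma d^{2/3}K^{1/3}\sqrt T)$ for $2\le K\le d$, large $d$ and long horizons. For catalogs of size between $d$ and about $d^{4/3}$, the minimax rate is the unstructured one.

We have not determined the rate for larger polynomial catalogs. In the linear model, the exponent of $d$ lies between our $2/3$ and the $3/4$ that follows from [11].

## A Lower Bound for a Fixed Catalog

We study a slightly more general sleeping linear bandit. After choosing $A_t$, the learner receives $n_t$ independent observations $Z_{t,1},\dots,Z_{t,n_t}$ with law $\mathcal N(\langle A_t,\theta\rangle,1)$. The counts $n_t$ are bounded and identically distributed with mean $\nu>0$. Each is independent of the past and of $A_t$. Put $n=\nu T$. Let $G_t$ be the best offered mean minus $\langle A_t,\theta\rangle$.

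### A.1 Hard-Instance Construction

**Parameters.** Assume (1) and $T\ge M$. Let $r$ be the largest power of two with $2LMr^2\le d/4$. Set $m=Mr^2$ and $D=2Lm$. Then
$$d/16<D\le d/4,\qquad r^2\ge10^7M^2\log D.\tag{2}$$
Define
$$\Delta=\frac1{100}\sqrt{\frac{Mm}{n}},\qquad B=2L\Delta,\qquad\omega=\frac{8\Delta}{r},\qquad\eta=\frac1{64\log D},\qquad v_j=(2M-j+1)\omega^2.$$
Split $[T]$ into $M$ consecutive nonempty epochs of lengths $T_j\le2T/M$.

**Catalog.** Since $m\le r^3$, we can choose $m$ distinct polynomials of degree at most two over the field with $r$ elements. Let $u_1,\dots,u_m\in\{0,1\}^{r^2}$ be the indicators of their graphs. Then $\|u_i\|_2^2=r$, and $0\le\langle u_i,u_{i'}\rangle\le2$ for $i\ne i'$. For $j\in[M]$ and $i\in[m]$, put
$$a_{j,i}=(e_j\otimes u_i,\ e_i)\in\mathbb R^{m}\times\mathbb R^m,\qquad\mathcal A=\big(\{0\}\cup\{a_{j,i}\}_{j,i}\big)^L\subset\mathbb R^D.$$
An action thus consists of $L$ blocks. Its norm is at most $\Lambda=\sqrt{L(r+1)}$.

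**Prior.** Draw independent uniform labels $I_{lj}\in[m]$ for $l\in[L]$ and $j\in[M]$. Independently draw $g\sim\mathcal N(0,v_1\mathbf I)$, indexed by $[L]\times[m]$. Block $l$ of $\theta$ is
$$\theta_l=\Big(\frac\Delta r\sum_{j=1}^Me_j\otimes u_{I_{lj}},\ (g_{li})_{i\in[m]}\Big).$$
Consequently,
$$\langle a_{j,i},\theta_l\rangle=\Delta\mathbf 1\{i=I_{lj}\}+y^j_{li}+g_{li},\qquad y^j_{li}:=\frac\Delta r\langle u_i,u_{I_{lj}}\rangle\mathbf 1\{i\ne I_{lj}\}\in[0,\omega/4].\tag{3}$$

**Selection.** The next lemma hides the shifts $y^j$ by rejection sampling.

**Lemma A.1** (Selection hides a shift)**.** *Let $\mathbf H\succeq\mathbf I$ be an $Lm\times Lm$ matrix, let $W\sim\mathcal N(0,\omega^2\mathbf H^{-1})$, and let $\mathcal U=\{e:\mathbf H_{ee}\le1+\eta\}$. There is a randomized map $(\mathbf H,W,y)\mapsto O\subseteq\mathcal U$ with the following property. For every fixed $y$ with $\|y\|_\infty\le\omega/4$, the law of $(O,(W_e+y_e)_{e\in O})$ is within total variation $1/D$ of an ideal law that does not depend on $y$. Under the ideal law, each $e\in\mathcal U$ is included independently with probability $1/5$, and the included values are independent and uniform on $[-\omega/2,\omega/2]$.*

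**Availability rule.** Start with $\bar g_1=0$ and $\mathbf H_1=\mathbf I$. In epoch $j$, the environment proceeds as follows.

1. It draws
$$W_j\sim\mathcal N\Big(\frac{\omega^2}{v_j}(g-\bar g_j),\ \frac{\omega^2v_{j+1}}{v_j}\mathbf H_j^{-1}\Big)$$
and sets $R_j=g-W_j$.
2. It applies Lemma A.1 to $(\mathbf H_j,W_j,y^j)$ and obtains $O_j\subseteq\mathcal U_j$. Throughout the epoch, it offers the actions whose block $l$ lies in $\{0\}\cup\{a_{j,i}:(l,i)\in O_j\}$ for every $l$.
3. Let $z_t\in\{0,1\}^{Lm}$ mark the pairs $(l,i)$ used by $A_t$, and let $o_t=\langle A_t,\theta\rangle-\langle z_t,R_j\rangle$. With sums over the rounds of the epoch, it sets
$$\mathbf H_{j+1}=\mathbf H_j+v_{j+1}\sum_tn_tz_tz_t^\top,$$
$$\bar g_{j+1}=W_j+\mathbf H_{j+1}^{-1}\Big(\mathbf H_j\bar g_j+v_{j+1}\sum_t\sum_{h\le n_t}(Z_{t,h}-o_t)z_t\Big).$$

The parameter is drawn once, before play. The rule uses only $\theta$, the past interaction and private randomness. It is the same for every learner.

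### A.2 Main Proof of Theorem 3

Let $\mathcal F_j$ be generated by the learner's random seed, the interaction before epoch $j$, and the variables $I_{lj'},W_{j'},O_{j'}$ with $j'<j$.

**Lemma A.2** (Gaussian posterior)**.** *The pair $(\bar g_j,\mathbf H_j)$ is $\mathcal F_j$-measurable. Given $\mathcal F_j$, the vectors $W_j,R_j$ and the labels $(I_{lj'})_{l\in[L],\,j'\ge j}$ are mutually independent. The labels are uniform, $W_j\sim\mathcal N(0,\omega^2\mathbf H_j^{-1})$, and $R_j\sim\mathcal N(\bar g_j,v_{j+1}\mathbf H_j^{-1})$.*

For a round $t$ in epoch $j$, call $(t,l)$ a *miss* if $(l,I_{lj})\in O_j$ but $A_t$ does not use $(l,I_{lj})$. Let $X\in[0,1]$ be the fraction of the $TL$ pairs that are misses.

**Lemma A.3** (Misses are frequent)**.** *For every learner, $\mathbb EX\ge0.18$ under the prior.*

**Proposition A.1.** *For every learner there is a $\theta$ such that, under the rule above,*
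$$\max_{a\in\mathcal A}|\langle a,\theta\rangle|\le B,\qquad2\Lambda\|\theta\|_2\le\sqrt{D^3/n},\qquad\mathbb E\sum_{t=1}^TG_t\ge\frac{BT}{16}.$$

*Proof.* Let $\mathcal E=\{\|g\|_\infty\le\Delta/100\}$. Since $v_1=128M\Delta^2/r^2$, a Gaussian tail bound and (2) give
$$\mathbb P(\mathcal E^c)\le D\exp\Big(-\frac{r^2}{256\cdot10^4M}\Big)\le D^{-2}.$$
By Lemma A.3, $\mathbb E[X\mathbf 1_{\mathcal E}]\ge0.17$. Hence some $\theta$ satisfying $\mathcal E$ has $\mathbb E[X\mid\theta]\ge0.17$.

For this $\theta$, every value in (3) is within $\Delta/50$ of $\Delta\mathbf 1\{i=I_{lj}\}$. This proves the first claim. It also gives $\sum_tG_t\ge L\Delta T(X-1/25)$, whose expectation is at least $L\Delta T/8=BT/16$.

Finally, $\|\theta\|_2^2\le L\Delta^2(M/r+m/10^4)\le Lm\Delta^2$. Therefore
$$4\Lambda^2\|\theta\|_2^2\le10^{-4}D^2M(r+1)/n\le D^3/n.\qquad\square$$

To prove Theorem 3, take $n_t\equiv1$. Use the actions $\mathcal A/\Lambda$ and the parameter $\Lambda\theta$, padded with zeros. They lie in the unit ball because $T\ge d^3$. There are $(Mm+1)^L\le(Md)^L$ actions. By (2), the regret is at least
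$$\frac{BT}{16}=\frac{\sqrt{LM(D/2)T}}{800}\ge c\sqrt{LMdT}.\qquad\square$$

### A.3 Proofs of Lemmas

#### A.3.1 Proof of Lemma A.1

Process the coordinates in $\mathcal U$ in a fixed order. Given the earlier coordinates, $W_e$ is normal with a random mean $\bar W_e$ and a deterministic variance $\omega_e^2$. Let $\varphi_e$ be this conditional density.

The unconditional variance of $W_e$ is at most $\omega^2$. Its variance given all other coordinates is $\omega^2/\mathbf H_{ee}$. Hence
$$\frac{\omega^2}{1+\eta}\le\omega_e^2\le\omega^2,\qquad\operatorname{Var}(\bar W_e)=\operatorname{Var}(W_e)-\omega_e^2\le\eta\omega^2.$$
Using an independent coin, include $e$ in $O$ with probability
$$\mathbf 1\{|W_e+y_e|\le\omega/2\}\,\min\Big\{1,\frac1{5\omega\varphi_e(W_e)}\Big\}.$$

Suppose that $|\bar W_e|\le\omega/4$. Every $x$ with $|x+y_e|\le\omega/2$ then satisfies $|x-\bar W_e|\le\omega$. Since $\eta\le1/3$,
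$$\omega\varphi_e(x)\ge(2\pi)^{-1/2}e^{-(1+\eta)/2}\ge1/5.$$
So the minimum equals its second argument. Given all earlier coordinates and coins, the accepted value $W_e+y_e$ has sub-probability density $1/(5\omega)$ on $[-\omega/2,\omega/2]$. This is exactly the ideal law for coordinate $e$.

Define a second output by substituting a fresh ideal draw at every coordinate with $|\bar W_e|>\omega/4$. This event is determined by earlier coordinates, so the second output has the ideal product law. Each $\bar W_e$ is a centered Gaussian. The two outputs therefore differ with probability at most
$$2Lm\,e^{-1/(32\eta)}=1/D.\qquad\square$$

#### A.3.2 Proof of Lemma A.2

We prove by induction that, given $\mathcal F_j$, the remaining labels are independent and uniform, and $g\sim\mathcal N(\bar g_j,v_j\mathbf H_j^{-1})$ is independent of them. For $j=1$ this is the prior.

Assume the statement for $j$. Since $v_j=v_{j+1}+\omega^2$, Step 1 makes $(W_j,g)$ jointly Gaussian given $\mathcal F_j$, with
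$$\mathbb EW_j=0,\qquad\operatorname{Cov}(W_j)=\operatorname{Cov}(W_j,g)=\omega^2\mathbf H_j^{-1}.$$
Thus $W_j$ and $R_j$ are independent and have the stated laws. Step 1 does not use the labels, so the lemma holds for $j$.

Now condition also on $W_j$, the labels of epoch $j$, and $O_j$. The set $O_j$ is computed from the other conditioning variables and independent coins. So the joint law of $R_j$ and the later labels is unchanged.

By (3), $o_t$ is a function of $A_t$ and the conditioning variables. Each observation equals $o_t+\langle z_t,R_j\rangle$ plus standard normal noise. Actions are functions of the seed and the visible past, and the counts $n_t$ are independent of the parameter. The likelihood of the epoch is therefore proportional to
$$\exp\Big(-\frac12\sum_t\sum_{h\le n_t}\big(Z_{t,h}-o_t-\langle z_t,R_j\rangle\big)^2\Big).$$
It does not involve the later labels. Completing the square gives the posterior $\mathcal N(\bar g_{j+1},v_{j+1}\mathbf H_{j+1}^{-1})$ for $g=W_j+R_j$. Both parameters are $\mathcal F_{j+1}$-measurable. □

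#### A.3.3 Proof of Lemma A.3

Fix an epoch $j$. It suffices to bound its expected fraction of misses.

**Most coordinates remain usable.** We have $\|z_t\|_2^2\le L$, so $\mathbb E\operatorname{tr}(\mathbf H_j-\mathbf I)\le v_1Ln$. Each coordinate outside $\mathcal U_j$ contributes more than $\eta$ to this trace. By (2),
$$\frac{\mathbb E|\mathcal U_j^c|}{Lm}\le\frac{v_1n}{\eta m}=\frac{128\cdot64}{10^4}\cdot\frac{M^2\log D}{r^2}\le\frac1{100}.\tag{4}$$

**An ideal epoch.** For $e\in O_j$, put $\xi_e=(W_j+y^j+R_j)_e$. By (3), an offered pair $(l,i)$ contributes $\Delta\mathbf 1\{i=I_{lj}\}+\xi_{li}$ to the mean. Given $\mathcal F_j$, the epoch therefore depends on the environment only through its labels, $O_j$ and $\xi$.

Condition on $\mathcal F_j$, $R_j$ and the labels. By Lemma A.2, Lemma A.1 applies to $W_j$. Replace the law of $(O_j,(W_j+y^j)_{O_j})$ by the ideal law. This changes the expected fraction of misses by at most $1/D$.

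In the resulting ideal epoch, the labels are independent of $(\mathcal F_j,O_j,\xi)$. By (4),
$$\frac1L\sum_{l=1}^L\mathbb P\big((l,I_{lj})\in O_j\big)=\frac{\mathbb E|\mathcal U_j|}{5Lm}\ge0.198.\tag{5}$$

**The good label is rarely used.** We apply the change of measure of [2] to the ideal epoch. Fix $l$, and condition on $\mathcal F_j,O_j,\xi$ and the labels of the other blocks. Let $P_i$ be the law of the epoch when $I_{lj}=i$. Let $P_0$ be its law when the bonus $\Delta$ is removed from block $l$.

Let $V_i$ count the rounds of the epoch that use $(l,i)$. Then $\sum_iV_i\le T_j$ and $\mathrm{KL}(P_0\|P_i)=\nu\Delta^2\,\mathbb E_0V_i/2$. Pinsker's and Jensen's inequalities give
$$\frac1m\sum_{i=1}^m\frac{\mathbb E_iV_i}{T_j}\le\frac1m+\sqrt{\frac{\nu\Delta^2T_j}{4m}}\le\frac1m+\frac1{100\sqrt2}\le0.008.$$
Together with (5), this shows that the expected fraction of misses in the actual epoch is at least $0.198-0.008-1/D\ge0.18$. □

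## B Local Lower Bound for TopicCB

### B.1 Hard-Instance Construction

**The informative window.** Put
$$w=\min\{\lceil K/2\rceil,\lfloor1/q\rfloor\},\qquad\nu=2pq\,w\,p^{K-w}.$$
We call the last $w$ positions the *window*. Note that $K-w\ge L$. We have $p^{w-1}\ge(1-q)^{1/q-1}\ge1/e$ and $2wq\ge\min\{Kq,1\}\ge1-p^K$. Hence
$$\sigma^2\le\nu\le2e\,wq\,p^K.\tag{6}$$

Use the objects of Appendix A with this $\nu$. Then $n=\nu T\ge K^4D^6$. Since $L^2Mm\le D^2$,
$$B\le\frac{D}{50\sqrt n}\le\frac1{16K^2},\qquad K^2nB^3\le8\cdot10^{-6}.\tag{7}$$

**Topics and encoder.** Introduce a topic $(l,j,i)$ for every element of $[L]\times[M]\times[m]$, and $K$ filler topics. Each topic has one item. There are $LMm+K\le Md+K$ topics.

For a history $s$ of length less than $K-w$, set $\psi(s)=0$. For any other history, define $\psi(s)\in\mathcal A$ blockwise. Block $l$ is $a_{j,i}$ if the $l$th topic of $s$ has the form $(l,j,i)$, and it is zero otherwise. All window positions of a cascade $C$ share one value, which we denote by $\psi(C)$.

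Let $\delta=1/(2K)$ and $\lambda=\sqrt{2/\pi}$. Padding with zero rows to dimension $d_h$, define
$$\phi(s)=\frac1{\sqrt2}\begin{pmatrix}1\\ \psi(s)/\Lambda\end{pmatrix},\qquad x=\frac1{\sqrt2}\begin{pmatrix}1\\ \chi\end{pmatrix},\qquad\Theta_\theta=2\begin{pmatrix}b&-\delta\\ \lambda\Lambda\theta&0\end{pmatrix},$$
where $\chi\in\{0,1\}$ is the item's *flag*. The reference matrix $\Theta_0$ corresponds to $\theta=0$. The logit is
$$\phi(s)^\top\Theta_\theta x=b-\delta\chi+\lambda\langle\psi(s),\theta\rangle.\tag{8}$$

**Flags.** In epoch $j$, the fillers and the topics $(l,j,i)$ with $(l,i)\in O_j$ have flag zero. All other topics have flag one. A cascade is *clean* if all its flags are zero. As $C$ ranges over clean cascades, $\psi(C)$ ranges over exactly the offered actions.

**Admissibility.** Let $\theta$ satisfy the first two conclusions of Proposition A.1. By (6),
$$\|\Theta_\theta-\Theta_0\|_{\mathrm F}\le\sqrt{d^3/(\sigma^2T)}\le1.$$
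So Assumption 1 holds with $S=2|b|+2$. There are at most $2(Mm+1)^L\le(Md)^L$ state-action features. By (7) and (8), all logits are within $1/K$ of $b$.

Let $h(x)=\log(1+e^{b+x})$. An item with logit $b+x$ has no-click probability $e^{-h(x)}$. For $|x|\le1/2$,
$$q/2\le h'(x)\le\min\{1,2q\},\qquad h(x)\le2h(0).\tag{9}$$
It follows that every cascade satisfies
$$p^K/e\le1-f_t(C)\le e\,p^K,\qquad f_t(C)\le1-p^{2K}\le2(1-p^K).\tag{10}$$
In particular, $f_t(C)(1-f_t(C))\le6\sigma^2$.

### B.2 Main Proof of Theorem 1

**A simulated learner.** Given a TopicCB algorithm, we build a learner for Appendix A. It converts the offered set into flags and asks the algorithm for a cascade $C_t$.

If $C_t$ is not clean, the learner plays $A_t=0$ and generates cascade feedback according to $\Theta_0$.

If $C_t$ is clean, it plays $A_t=\psi(C_t)$ and generates feedback as follows.

- The first $K-w$ outcomes are independent Bernoulli$(q)$ variables.
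- If they are all zero, each window position is independently marked *one*, *zero* or *informative*, with probabilities $q^2$, $p^2$ and $2pq$.
- Positions marked one or zero have that outcome. Each informative position uses its own observation $Z_{t,h}$ and has outcome $\mathbf 1\{Z_{t,h}>0\}$.
- The algorithm sees the outcomes up to the first click.

We take the law of $n_t$ to be that of the number of informative positions, which is zero if the window is not reached. Its mean is $\nu$. Formally, the learner receives $n_t$ and draws the prefix outcomes and marks conditionally on it. A simulated window position then has click probability
$$\hat\mu(u)=q^2+2pq\,\Phi(u),\qquad u=\langle A_t,\theta\rangle.$$

Fix the $\theta$ that Proposition A.1 gives for this learner. Let $Q$ be the law of the whole simulation, including the environment's private variables.

**The reactive rule.** Under $Q$, a round can equivalently be generated in the following order:

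1. Draw $C_t$ from the algorithm.
2. Draw the click feedback from its simulated law, given $\theta$, the flags and $C_t$.
3. Draw $n_t$ and the $Z_{t,h}$ from their conditional law, given these variables and the feedback.

Define $P$ by replacing the second step with true TopicCB feedback under $\Theta_\theta$, leaving every other conditional law unchanged. The third step remains well defined, because every feedback value has positive simulated probability.

Under $P$, the environment performs the third step privately and feeds the result to the availability rule. Thus $P$ is a TopicCB interaction with parameter $\Theta_\theta$ and a one-bit reactive rule with $M$ epochs. The gap $G_t$ is the same function of the flags and $C_t$ under both laws. Let $U$ be the number of rounds whose cascade is not clean.

**Lemma B.1** (Regret comparison)**.**
$$\mathrm{Regret}_T\ge\frac{p^Kq}{e}\max\Big\{\frac w3\,\mathbb E_P\sum_tG_t,\ \frac{\mathbb E_PU}{8K}\Big\}.$$

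**Lemma B.2** (Simulation error)**.** $\mathrm{KL}(P\|Q)\le2nB^4+\nu B^2\,\mathbb E_PU$.

**Conclusion of the proof.** We claim that
$$\mathrm{Regret}_T\ge\frac{p^KqwBT}{75e}.\tag{11}$$
We may assume that $\mathrm{Regret}_T\le p^KqwBT$. Lemma B.1 then gives $\mathbb E_PU\le8eKwBT$. By Lemma B.2 and (7),
$$\mathrm{KL}(P\|Q)\le24K^2nB^3\le2\cdot10^{-4}.$$
Pinsker's inequality gives $\mathrm{TV}(P,Q)\le0.01$. Since $0\le\sum_tG_t\le2BT$, Proposition A.1 yields
$$\mathbb E_P\sum_tG_t\ge\frac{BT}{16}-\frac{BT}{50}\ge\frac{BT}{25}.$$
Lemma B.1 now proves (11). Finally, (2) and (6) give
$$p^KqwBT\ge\frac{nB}{2e}=\frac{\sqrt{LM(D/2)\,n}}{100e}\ge c\,\sigma\sqrt{LMdT}.\qquad\square$$

### B.3 Proofs of Lemmas

#### B.3.1 Proof of Lemma B.1

Fix a round. Let $\Psi(C)=-\log(1-f_t(C))$, which is the sum of $h$ over the logit offsets of $C$. Let $C^\circ$ be a clean cascade that encodes the best offered action.

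If $C_t$ is clean, (9) gives
$$\Psi(C^\circ)-\Psi(C_t)\ge wq\lambda G_t/2\ge wqG_t/3.$$

Suppose that $C_t$ is not clean. Zero is offered, so $\Psi(C^\circ)\ge Kh(0)$. The flags in $C_t$ lower $\Psi$ by at least $q\delta/2$, and the window raises it by at most $2qwB$. By (7),
$$\Psi(C^\circ)-\Psi(C_t)\ge\frac q{4K}-2qwB\ge\frac q{8K}.$$
This also exceeds $wqG_t/3$, because $G_t\le B$ when $A_t=0$.

In both cases, (10) bounds the regret of the round from below by
$$e^{-\Psi(C_t)}-e^{-\Psi(C^\circ)}\ge\frac{p^K}{e}\big(\Psi(C^\circ)-\Psi(C_t)\big).$$
Summing over rounds and taking expectations proves both bounds. □

#### B.3.2 Proof of Lemma B.2

The laws $P$ and $Q$ differ only in the click probabilities at window positions. By the chain rule, it suffices to sum the Bernoulli divergences at the observed window positions. We use $|\ddot\mu|\le\dot\mu$, and $\dot\mu(b+x)\le2pq$ for $|x|\le1/2$.

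**Clean rounds.** The functions $\hat\mu(u)$ and $\mu(b+\lambda u)$ both have value $q$ and derivative $\lambda pq$ at zero. For $|u|\le1/2$, their second derivatives are bounded in absolute value by $pq/2$ and $3pq/2$, respectively. They therefore differ by at most $pqu^2$.

Also $|\hat\mu(u)-q|\le pq/2$, so $\hat\mu(u)(1-\hat\mu(u))\ge pq/4$. Bounding KL by the $\chi^2$-divergence gives at most $4pqB^4$ per position. The window is reached with probability $p^{K-w}$, so the round contributes at most $2\nu B^4$.

**Other rounds.** The logits under $\Theta_\theta$ and $\Theta_0$ differ by at most $B$. Each window position contributes at most $\frac12\cdot2pq\,B^2$. The window is reached with probability at most $e^{K\delta}p^{K-w}\le2p^{K-w}$. The round therefore contributes at most $\nu B^2$. □

## C Regret Upper Bound

We prove Theorem 2.

**Algorithm.** For a catalog vector $z$, let $N_t(z)$ be the number of its outcomes observed before round $t$. Let $\hat p_t(z)$ be their mean. Let $\widetilde p_t(z)$ be the largest $x\in[0,1]$ with
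$$|\hat p_t(z)-x|\le\sqrt{2x(1-x)\iota/N_t(z)}+\iota/N_t(z),\tag{12}$$
and set $\widetilde p_t(z)=1$ if $N_t(z)=0$. The algorithm plays a cascade that is optimal for these probabilities, computed by the Bellman backup of [4].

**Concentration.** The successive observed outcomes of each $z$ can be represented as an initial segment of an i.i.d. Bernoulli sequence. Apply Bernstein's inequality, with a union bound over $z$ and over sample sizes up to $KT$. With probability at least $1-1/T$, the true probability $p(z)$ always satisfies (12). The complementary event contributes at most one to the regret.

On the good event, fix $t$ and $z$ with $N=N_t(z)\ge1$. Write $\gamma=\widetilde p_t(z)-p(z)\ge0$ and $V=p(z)(1-p(z))$. Since $\widetilde p_t(z)(1-\widetilde p_t(z))\le V+\gamma$,
$$\gamma\le2\sqrt{2V\iota/N}+\sqrt{2\gamma\iota/N}+2\iota/N.$$
Using $\sqrt{2\gamma\iota/N}\le\gamma/2+\iota/N$, we obtain
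$$\gamma\le6\sqrt{V\iota/N}+6\iota/N.\tag{13}$$

**One round.** Let $p_k,\gamma_k,N_k$ be the true probability, optimistic error and count at position $k$ of $C_t$. Put $\rho_k=\prod_{k'<k}(1-p_{k'})$ and $\ell=\rho_{K+1}$. Optimism and telescoping of products, as in [4, Lemma D.2], bound the regret of the round by
$$\prod_k(1-p_k)-\prod_k(1-p_k-\gamma_k)\le\sum_k\frac{\ell\,\gamma_k}{1-p_k}.$$

Let $\Xi_t=\sum_{k:N_k\ge K}\rho_k/N_k$. Since $p_k/\rho_{k+1}=1/\rho_{k+1}-1/\rho_k$, Cauchy–Schwarz gives
$$\sum_{k:N_k\ge K}\frac\ell{1-p_k}\sqrt{\frac{p_k(1-p_k)}{N_k}}\le\ell\sqrt{\sum_k\frac{p_k}{\rho_{k+1}}}\;\sqrt{\Xi_t}=\sqrt{\ell(1-\ell)\Xi_t}.$$
We also have $\ell/(1-p_k)\le\rho_k$ and $\gamma_k\le1$. By (13), the regret of the round is at most
$$6\bar\sigma\sqrt{\iota\,\Xi_t}+6\iota\,\Xi_t+\sum_{k:N_k<K}\rho_k.\tag{14}$$

**Summation.** Expression (14) is nonnegative on every path, so we may take its expectation without restricting to the good event. The weight $\rho_k$ is the conditional probability that position $k$ is observed. In expectation, sums weighted by $\rho_k$ are therefore sums over observed positions.

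Each $z$ is observed fewer than $2K$ times in rounds that start with $N_t(z)<K$. So the last term of (14) contributes at most $2KF$ in total.

If the $i$th observation of $z$ occurs in a round with $N_t(z)\ge K$, then $i\le2N_t(z)$. Hence
$$\mathbb E\sum_t\Xi_t\le F\sum_{i\le KT}\frac2i\le4F\iota.$$
Summing (14) and applying Cauchy–Schwarz and Jensen's inequality yields
$$\mathrm{Regret}_T\le12\,\iota\,\bar\sigma\sqrt{FT}+24F\iota^2+2KF+1.\qquad\square$$
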